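# A short proof that concave penalties select sparsest representations of a linear system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardivel, Servien and Concordet proved that minimizing a strictly increasing, strictly concave approximation of the $l^0$ "norm" over the solutions of a linear system yields only sparsest solutions, once the approximation is fine enough. No condition on the matrix is needed. The earlier proofs of this theorem and of its special cases first locate the minimizers among finitely many basic solutions or extreme points. We show that this step can be omitted: it is enough to choose one arbitrary solution for each sign vector and to apply the concavity inequality once. The proof needs no lemma, and uses neither monotonicity nor strict concavity. We also give a short proof of the companion theorem on sparsest approximations, for which concavity is not needed.

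**Keywords:** Sparsest representations, Sparsest approximations, Concave penalties, Sign vectors.

## 1 Introduction

Let $D=(d_1|\dots|d_p)$ be a real $n\times p$ matrix whose columns span $\mathbb R^n$, and let $y\in\mathbb R^n$. We call any solution of $Dx=y$ a *representation*. Write $\mathrm{supp}(x):=\{i\mid x_i\neq0\}$ and $\|x\|_0:=\mathrm{Card}(\mathrm{supp}(x))$. The sparsest representations form the nonempty set

$$S_0:=\operatorname{argmin}\ \|x\|_0\ \text{ subject to } Dx=y. \tag{$\mathcal P_0$}$$

A common way to relax this combinatorial problem is to take functions $f_\alpha:\mathbb R_+\to\mathbb R$, indexed by $\alpha>0$, such that

$$\forall u\geq 0,\quad \lim_{\alpha\to0}f_\alpha(u)=\mathbb 1_{u\neq0}. \tag{1}$$

The penalty $F_\alpha(x):=\sum_{i=1}^p f_\alpha(|x_i|)$ then tends to $\|x\|_0$ at each fixed $x$, and one considers

$$S_{f_\alpha}:=\operatorname{argmin}\ F_\alpha(x)\ \text{ subject to } Dx=y. \tag{$\mathcal P_{f_\alpha}$}$$

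The main theorem of Tardivel, Servien and Concordet [9, theorem 1] states that $S_{f_\alpha}\subset S_0$ for all small $\alpha$, provided that each $f_\alpha$ is strictly increasing and strictly concave. The difficulty is that the convergence in (1) need not be uniform. A minimizer moves with $\alpha$, and it could have nonzero components so small that $F_\alpha$ hardly counts them.

Results of this kind have a long history. For particular concave penalties on polyhedra, Bradley, Mangasarian and Rosen [1] and Rinaldi, Schoen and Sciandrone [7] showed that the relaxed and the exact problems have a common solution. The penalty $u^\alpha$ is treated by Fung and Mangasarian [2], by Peng, Yue and Li [6] and by Yang, Chen and Xiang [11], and the penalty $u/(u+\alpha)$ by Li et al. [4]. General classes of penalties are studied by Le Thi et al. [3] and, under the unique representation property, by Woodworth and Chartrand [10]. The usual way around the difficulty is to find minimizers in a finite set, independent of $\alpha$, made of vertices or of representations that use linearly independent columns.

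Our purpose is to give a proof that requires no such description of the minimizers. Assuming (1), we show that

- concavity alone gives $S_{f_\alpha}\subset S_0$ for small $\alpha$, which contains theorem 1 of [9];
- monotonicity alone forces the minimizers under the constraint $\|y-Dx\|^2\le\epsilon$ to approach the sparsest approximations, which contains theorem 3 of [9].

Sections 2 and 3 state these two results. Section 4 compares our arguments with the closest earlier ones. The proofs are in the appendix and rely on no cited result.

## 2 Sparsest representations

The following statement has the same conclusion as theorem 1 of [9], under weaker assumptions.

**Theorem 1** *Assume that (1) holds and that each $f_\alpha$ is concave on $(0,+\infty)$. Then there is $\alpha_0>0$ such that $S_{f_\alpha}\subset S_0$ whenever $0<\alpha<\alpha_0$.*

The *sign vector* of $x$ is $(\mathrm{sign}(x_i))_{1\le i\le p}\in\{-1,0,1\}^p$. The idea of the proof is that one representation $z$ which is not optimal for $\mathcal P_{f_\alpha}$ rules out every representation $x$ with the same sign vector. Indeed, the segment from $z$ to $x$ can be prolonged a little beyond $x$ without any change of sign, and $F_\alpha$ is concave on the prolonged segment. So the limit (1) is needed at only one point per sign vector, and this point may be chosen freely.

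Besides $u^\alpha$ (with $\alpha\le 1$) and $u/(u+\alpha)$, theorem 1 covers the capped $l^1$ penalty $\min\{u/\alpha,1\}$, which is neither strictly increasing nor strictly concave.

As in [9], the theorem is an inclusion and does not assert that a minimizer exists. The next proposition shows that one does exist, in particular under the assumptions of [9]. It plays no part in the proof of theorem 1.

**Proposition 1** *Assume that (1) holds and that each $f_\alpha$ is concave and nondecreasing on $\mathbb R_+$. Then $S_{f_\alpha}\neq\emptyset$ for all small enough $\alpha$.*

## 3 Sparsest $\epsilon$-approximations

For $\epsilon\ge0$, let $S_0^\epsilon$ and $S_{f_\alpha}^\epsilon$ be the sets of minimizers of $\|x\|_0$ and of $F_\alpha(x)$, respectively, subject to $\|y-Dx\|^2\le\epsilon$. When $\epsilon>0$, the inclusion $S^\epsilon_{f_\alpha}\subset S_0^\epsilon$ can fail for every $\alpha$ [9, figure 1]. One therefore replaces $S_0^\epsilon$ by the set $G_\eta$ of points at Euclidean distance less than $\eta$ from it.

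**Theorem 2** *Assume that (1) holds and that each $f_\alpha$ is nondecreasing on $\mathbb R_+$. Then, for all $\epsilon\ge0$ and $\eta>0$, there is $\alpha_0>0$ such that $S^\epsilon_{f_\alpha}\subset G_\eta$ whenever $0<\alpha\le\alpha_0$.*

Theorem 3 of [9] assumes in addition that the functions $f_\alpha$ are continuous, strictly increasing and strictly concave, and that they depend monotonically on $\alpha$.

Monotonicity cannot replace concavity in theorem 1. Take the single equation $x_1+x_2=1$ and $f_\alpha(u)=u^2/(u^2+\alpha)$. The continuous function $u\mapsto F_\alpha(1-u,u)$ is smaller than $1$ at $u=0$ and tends to $2$ at $\pm\infty$, so it has a minimizer. Its derivative at $0$ is $-f_\alpha'(1)<0$. Hence $(1,0)$ is never optimal and, by symmetry, neither is $(0,1)$.

## 4 Comparisons

The proof of theorem 1 in [9] shows that the columns used by a minimizer are linearly independent. To do so, it follows a direction in the kernel of $D$, orders the points where a component vanishes and distinguishes two cases. A second lemma gives the same property for $S_0$. The candidates then form a finite set, on which one passes to the limit.

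The shortest complete argument that we know is that of Yang, Chen and Xiang [11, lemma 2.2, proposition 2.1 and theorem 2.2]. It is written for $u^\alpha$, but it adapts to other strictly concave penalties. It has three steps.

1. By strict concavity, a minimizer is an extreme point of the intersection of the feasible set with a closed orthant.
2. A polyhedron has finitely many extreme points, a theorem quoted from [8]. So the minimizers for all values of $\alpha$ form a finite set.
3. A sequence of counterexamples has a constant subsequence, along which one passes to the limit.

Our proof keeps one concavity inequality and one limit on a finite set. The difference is that our set is finite by construction, and it is not required to contain any minimizer. Step 2 disappears, as does the characterization in step 1, and no argument about linear independence replaces them. This is also why strictness is no longer needed. Without it, the conclusions of steps 1 and 2 are false: for the capped $l^1$ penalty with $\alpha\geq1$ and the equation $x_1+x_2=1$, the whole segment from $(1,0)$ to $(0,1)$ is optimal.

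The ingredients themselves are classical. Prolonging a segment is the standard way to see that a concave function minimized at a relative interior point is constant [8, theorem 32.1]. Small perturbations that preserve signs are used in [10, lemma III.3], and the limit on a finite set is isolated in [3, theorem 1(iii)]. What we have not seen before is the use of arbitrary representatives of the sign vectors in place of the vertices.

For theorem 2, the proof in [9] uses linear independence to confine the minimizers to a compact set, and then applies Dini's theorem. The subsequence argument of [3, theorem 1(ii)] assumes that the feasible set is compact. We follow the latter argument, but we only use the boundedness of $Dx$, which the constraint provides. The separation of large and small components appears in the work of Mohimani, Babaie-Zadeh and Jutten [5], under the unique representation property.

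## 5 Conclusion

The exactness of $\mathcal P_{f_\alpha}$ for small $\alpha$ follows from the definition of concavity and from the finiteness of $\{-1,0,1\}^p$. Its approximate counterpart follows from monotonicity. Both results concern global minimizers. We have not revisited the analysis of the iterative method in [9].

## 6 Appendix

### 6.1 Proof of theorem 1

Fix $x^*\in S_0$. For each sign vector that occurs among the representations outside $S_0$, choose one such representation. The chosen points form a set $Z$ with at most $3^p$ elements. For $z\in Z$, the difference $F_\alpha(z)-F_\alpha(x^*)$ tends to $\|z\|_0-\|x^*\|_0>0$ by (1). So there is $\alpha_0>0$ such that

$$\forall\alpha\in(0,\alpha_0),\ \forall z\in Z,\quad F_\alpha(z)>F_\alpha(x^*). \tag{2}$$

Let $\alpha\in(0,\alpha_0)$, let $x\notin S_0$ be a representation, and let $z\in Z$ have the same sign vector as $x$. For $t>0$ small enough, the representation $w:=x+t(x-z)$ has this sign vector too. For each $i$, the numbers $|x_i|$, $|w_i|$, $|z_i|$ are thus all zero or all positive, and $(1+t)|x_i|=|w_i|+t|z_i|$. Concavity and (2) give

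$$F_\alpha(x)\ \ge\ \frac{F_\alpha(w)+tF_\alpha(z)}{1+t}\ >\ \frac{F_\alpha(w)+tF_\alpha(x^*)}{1+t}. \tag{3}$$

Hence $w$ or $x^*$ has a smaller penalty than $x$, and $x\notin S_{f_\alpha}$. $\square$

**Remark.** The same proof applies when $Dx=y$ is replaced by any feasible finite system $Ax\le b$, if one uses the sign vector of $(x,b-Ax)$. A constraint that is active at $x$ is then active at $z$, hence at $w$. The other constraints remain strict for small $t$, so $w$ is feasible.

### 6.2 Proof of proposition 1

We keep $x^*$, $Z$ and $\alpha_0$ as above and take $\alpha\in(0,\alpha_0)$. Two distinct elements of $S_0$ cannot have the same support, since the line through them would contain a representation with a smaller support. So $S_0$ is finite, and we may set $\mu:=\min_{S_0}F_\alpha$. It suffices to show that no representation has a penalty below $\mu$.

Suppose that some representation does, and let $x$ be one with $\|x\|_0$ as small as possible. Then $x\notin S_0$. Let $z\in Z$ have the same sign vector as $x$. By (2), $F_\alpha(z)>\mu>F_\alpha(x)$.

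For $t\geq0$, the representation $w(t):=x+t(x-z)$ is supported in $\mathrm{supp}(x)$. As long as $w_i(t)x_i\ge0$ for all $i$, we have $(1+t)|x_i|=|w_i(t)|+t|z_i|$. Concavity on $\mathbb R_+$ then gives the first inequality of (3), that is,

$$F_\alpha(w(t))\le F_\alpha(x)-t\,\big(F_\alpha(z)-F_\alpha(x)\big).$$

Since $F_\alpha\ge pf_\alpha(0)$, this cannot hold for every $t\ge 0$. There is therefore a largest $t$ such that $w_i(t)x_i\ge0$ for all $i$. At this value, some component of $w(t)$ indexed by $\mathrm{supp}(x)$ vanishes. Thus $\|w(t)\|_0<\|x\|_0$ and $F_\alpha(w(t))<\mu$, contrary to the choice of $x$. $\square$

### 6.3 Proof of theorem 2

Suppose that the statement fails. Then there are $\alpha_k\to0$ and $x^{(k)}\in S^\epsilon_{f_{\alpha_k}}\setminus G_\eta$. After extracting a subsequence, we may assume that $Dx^{(k)}$ tends to a vector $v$ with $\|y-v\|^2\le\epsilon$, and that each $|x_i^{(k)}|$ has a limit in $[0,+\infty]$. Let $I$ be the set of indices for which this limit is nonzero, and let $\delta>0$ be smaller than all the nonzero limits.

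Fix $x^*\in S_0^\epsilon$. For large $k$, monotonicity and the optimality of $x^{(k)}$ give

$$\mathrm{Card}(I)\,f_{\alpha_k}(\delta)+(p-\mathrm{Card}(I))\,f_{\alpha_k}(0)\le F_{\alpha_k}(x^{(k)})\le F_{\alpha_k}(x^*).$$

Letting $k\to+\infty$, we get $\mathrm{Card}(I)\le\|x^*\|_0$. Consequently, every solution of $Dx=v$ supported in $I$ belongs to $S_0^\epsilon$.

It remains to find such a solution near $x^{(k)}$. Let $u^{(k)}$ be obtained from $x^{(k)}$ by setting the components outside $I$ to zero. Then $x^{(k)}-u^{(k)}\to0$, so $Du^{(k)}\to v$, and $v$ lies in the closed subspace $V:=\mathrm{span}(d_i)_{i\in I}$. Choose a linear map $R$ from $V$ to the vectors supported in $I$ such that $DR$ is the identity on $V$. The vector

$$z^{(k)}:=u^{(k)}+R\big(v-Du^{(k)}\big)$$

is supported in $I$ and satisfies $Dz^{(k)}=v$, so $z^{(k)}\in S_0^\epsilon$. Moreover $x^{(k)}-z^{(k)}\to0$. Hence $x^{(k)}\in G_\eta$ for large $k$, a contradiction. $\square$

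## References

Statement numbers refer to the arXiv version when one is listed.

[1] P. S. Bradley, O. L. Mangasarian and J. B. Rosen. Parsimonious least norm approximation. *Computational Optimization and Applications*, 11:5–21, 1998.

[2] G. M. Fung and O. L. Mangasarian. Equivalence of minimal $\ell_0$ and $\ell_p$ norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *Journal of Optimization Theory and Applications*, 151:1–10, 2011.

[3] H. A. Le Thi, T. Pham Dinh, H. M. Le and X. T. Vo. DC approximation approaches for sparse optimization. *European Journal of Operational Research*, 244:26–46, 2015. arXiv:1407.0286.

[4] H. Li, Q. Zhang, A. Cui and J. Peng. Minimization of fraction function penalty in compressed sensing. arXiv:1705.06048, 2017.

[5] H. Mohimani, M. Babaie-Zadeh and C. Jutten. A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm. *IEEE Transactions on Signal Processing*, 57:289–301, 2009.

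[6] J. Peng, S. Yue and H. Li. NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing. arXiv:1501.02018, 2015.

[7] F. Rinaldi, F. Schoen and M. Sciandrone. Concave programming for minimizing the zero-norm over polyhedral sets. *Computational Optimization and Applications*, 46:467–486, 2010.

[8] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[9] P. J. C. Tardivel, R. Servien and D. Concordet. Sparsest representations and approximations of a high-dimensional linear system. Preprint. Another version is entitled *Sparsest representations and approximations of an underdetermined linear system*.

[10] J. Woodworth and R. Chartrand. Compressed sensing recovery via nonconvex shrinkage penalties. *Inverse Problems*, 32(7):075004, 2016. arXiv:1504.02923.

[11] L. Yang, X. Chen and S. Xiang. Sparse solutions of a class of constrained optimization problems. arXiv:1907.00880, 2019.
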